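\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{mainresult*}{Main Result}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\clA}{\mathcal A}
\newcommand{\clE}{\mathcal E}
\newcommand{\clK}{\mathcal K}
\newcommand{\clP}{\mathcal P}
\newcommand{\clQ}{\mathcal Q}
\newcommand{\clV}{\mathcal V}
\newcommand{\clW}{\mathcal W}
\newcommand{\clX}{\mathcal X}
\newcommand{\clY}{\mathcal Y}
\newcommand{\bfC}{\mathbf C}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\,\mathrm d}
\newcommand{\cn}[1]{\|#1\|_*}

\begin{document}
\title[Sharp obstacle regularity]{Sharp obstacle regularity for uniqueness and stabilization in parabolic variational inequalities}
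\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kr\"oner, Rautenberg, and Rodrigues proved uniqueness and feedback stabilization for parabolic obstacle problems with obstacles in $H^1(L^2)\cap L^2(H^2)$. We determine how far this hypothesis can be relaxed. We consider bounded reaction and convection coefficients, homogeneous Dirichlet or Neumann conditions, and compatible data. Weak solutions are unique for all obstacles in $H^\theta(L^2)\cap L^2(H^s)$ if and only if $\theta>\frac12$ and $s\ge s_d$, where $s_1=\frac{2\theta}{4\theta-1}$ and $s_d=1$ in dimensions $d\ge2$. With one time derivative, the one-dimensional threshold is thus $\frac23$. In this range their feedback, constructed for rectangular domains, keeps its decay rate. Outside it we construct a bounded obstacle with a continuum of weak solutions, for which no Lipschitz feedback drives all weak solutions to the target. Such obstacles exist even in $C^\infty(L^2)$. The particular solutions selected by the Moreau--Yosida approximation remain stabilized for every square integrable obstacle that admits a test function.
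\end{abstract}

\maketitle

\section{Introduction}
We ask how rough the obstacle $\psi=\psi(x,t)$ may be if a feedback is to track the solution $y$ of
\begin{equation}\label{sys-y}
\langle\dot y+\clA y-f,v-y\rangle\ge0\quad\forall v\le\psi,\qquad y\le\psi,\qquad y(0)=y_\circ .
\end{equation}
Here $\clA=-\Delta+1+a+b\cdot\nabla$ acts in a bounded domain $\Omega\subset\bbR^d$ under homogeneous Dirichlet or Neumann conditions, and $a(x,t)$ and $b(x,t)$ are bounded. The controlled state solves
\begin{equation}\label{sys-w}
\langle\dot w+\clA w-f-\clK(w-y),v-w\rangle\ge0\quad\forall v\le\psi,\qquad w\le\psi,\qquad w(0)=w_\circ ,
\end{equation}
and, for a given $\mu>0$, the feedback $\clK$ should enforce
\begin{equation}\label{goal}
|w(t)-y(t)|_{L^2(\Omega)}\le\ex^{-\mu t}|w_\circ-y_\circ|_{L^2(\Omega)},\qquad t\ge0.
\end{equation}

Kr\"oner, Rautenberg, and Rodrigues~\cite{KRR} achieve this in rectangular domains with finitely many actuators. They pass to the limit in the Moreau--Yosida approximations
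\begin{subequations}\label{MY}
\begin{align}
\dot y_k+\clA y_k+k(y_k-\psi)^+&=f,& y_k(0)&=y_\circ,\\
\dot w_k+\clA w_k+k(w_k-\psi)^+&=f+\clK(w_k-y_k),& w_k(0)&=w_\circ .
\end{align}
\end{subequations}
Their feedback does not depend on $\psi$, but their proofs of convergence and uniqueness use one time derivative and two space derivatives of $\psi$ in $L^2$. On the basis of simulations, they suggest in~\cite[Sect.~6]{KRR} that the results extend, in a weak formulation, to $\psi\in C^1([0,+\infty);L^2(\Omega))$, and they leave this as an open problem. We show that convergence of~\eqref{MY} needs no smoothness of $\psi$, whereas uniqueness, and with it the stabilization of all solutions, has a sharp threshold.

\subsection{Main result}
For $\theta,s\ge0$ and $T>0$ let
\[
\clX^{\theta,s}\coloneqq H^\theta((0,T);L^2(\Omega))\cap L^2((0,T);H^s(\Omega)).
\]
We write $\psi\in\clX^{\theta,s}_{\rm loc}$ if $\psi\in\clX^{\theta,s}$ for every $T$. The obstacles of~\cite{KRR} lie in $\clX^{1,2}_{\rm loc}$. The threshold is described by the condition
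\begin{equation}\label{R}
\theta>\frac12\qquad\text{and}\qquad s\ge s_d(\theta)\coloneqq
\begin{cases}\dfrac{2\theta}{4\theta-1},&d=1,\\[2mm] 1,&d\ge2.\end{cases}
\end{equation}
Weak solutions and test functions are defined in Section~\ref{S:assum}. The precise forms of the following statements are Theorems~\ref{T:MY}, \ref{T:uniq}, and~\ref{T:counter}.

\begin{mainresult*}\leavevmode
\par{\rm(i)} Let $\psi\in\clX^{0,0}_{\rm loc}$ admit a test function, and let $\clK$ satisfy the coercivity Assumption~\ref{A:K}, as the feedback of~\cite{KRR} does. Then $y_k$ and $w_k$ converge to weak solutions of~\eqref{sys-y} and~\eqref{sys-w}, and the limits satisfy~\eqref{goal}.
\par{\rm(ii)} If, in addition, \eqref{R} holds, $\psi\in\clX^{\theta,s}_{\rm loc}$, and $y_\circ,w_\circ\le\psi(0)$, then these limits are continuous in time with values in $L^2(\Omega)$, and they are the only weak solutions.
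\par{\rm(iii)} If~\eqref{R} fails, then for $a=0$ and $b=0$ there are a smooth force $f$ and an obstacle $\psi\in\clX^{\theta,s}_{\rm loc}$, with $0\le\psi\le1$, such that~\eqref{sys-y} has a continuum of weak solutions issued from $y_\circ=0$, none of them continuous. For every Lipschitz feedback $\clK$, some weak solution of~\eqref{sys-w} does not approach the target $y=\lim y_k$.
\end{mainresult*}

Thus $H^2$ in the hypothesis of~\cite{KRR} can be lowered to $H^1$ if $d\ge2$ and to $H^{2/3}$ if $d=1$, and no further. For $s<\frac12\min\{d,2\}$ the obstacle in (iii) can be taken in $C^\infty([0,+\infty);H^s(\Omega))$, hence in the class proposed in~\cite{KRR}. The threshold is not an artifact of the weak formulation. Under Neumann conditions the solution depends Lipschitz continuously on $\psi\in\clX^{\theta,s}$ if~\eqref{R} holds, and otherwise it is discontinuous even along smooth obstacles.

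The exponent $\frac23$ arises as follows. In one dimension, a row of spikes with spacing $\ell$ that is present for a time $\ell^2$ has an effect of order one on the solution, however small the width $\delta$ of the spikes. Its squared norm in $\clX^{1,s}$ is of order $\delta\ell^{-3}+\delta^{1-2s}\ell$, and this can be made small exactly when $s<\frac23$. The main work is to show that no other configuration does better, also at the critical exponent.

\subsection{Previous literature}
Weak solutions of parabolic variational inequalities go back to Lions and Stampacchia~\cite{LS}. For measurable obstacles, Mignot and Puel~\cite{MP} obtained an extremal weak solution by penalization, and the part of (i) concerning $y_k$ is their result. The closed loop~\eqref{sys-w} has no comparison principle, and a short additional argument is needed for $w_k$. It is classical that uniqueness can fail for obstacles that jump in time; see~\cite{MP}, and Lindqvist and Parviainen~\cite{LP} for related examples.

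Pierre~\cite{Pierre79,Pierre83} developed the potential theory of the problem, in which the well-behaved obstacles are those that are quasi-continuous for the parabolic capacity. For more general obstacles one can single out a solution by a minimality condition; see~\cite{Pierre79} and Klimsiak~\cite{Klimsiak}. Lemmas~\ref{L:Pierre} and~\ref{L:dual} and the argument of Section~\ref{S:uniq} are versions of Pierre's ideas. We prove them in the form in which we use them.

The criteria in terms of $L^2$-Sobolev norms that we know of require a full space derivative of the obstacle, as in B\"ogelein, Duzaar, and Mingione~\cite{BDM}. For such obstacles one can try to subtract $\psi$ and work with a fixed convex set. Savar\'e's theory~\cite{Savare} for fixed convex sets admits forces of order $-\frac12$ in time, in a Besov sense, so the sufficiency of~\eqref{R} for $s\ge1$ is essentially known. For $s<1$ the obstacle cannot be subtracted. To our knowledge, the one-dimensional range $s_1(\theta)\le s<1$, the optimality of $s_d(\theta)$ in every dimension, and the thresholds of Section~\ref{S:p} are new. Our counterexamples are time-localized versions of the finely perforated sets of Rauch and Taylor~\cite{RT} and Cioranescu and Murat~\cite{CM}. Sums over dyadic boxes, as in Section~\ref{S:cap}, are familiar from Hedberg and Wolff~\cite{HW}.

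\medskip
Section~\ref{S:MY} treats arbitrary obstacles. Section~\ref{S:cap} contains the capacity estimate, and Section~\ref{S:uniq} deduces uniqueness from it. The counterexamples are built in Section~\ref{S:counter}. Section~\ref{S:p} gives the thresholds in spaces based on $L^p$, $p>2$, except at the critical exponent.

\medskip
\textbf{Notation:}
We write $L^2=L^2(\Omega)$, $H^s=H^s(\Omega)$, and $\Omega_T=\Omega\times(0,T)$. The scalar products of $L^2$ and $L^2(\Omega_T)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_T$, with norms $|\cdot|$ and $|\cdot|_T$. We set $V=H^1_0(\Omega)$ in the Dirichlet case and $V=H^1$ in the Neumann case. The operator $A\colon V\to V'$ is given by $\langle Az,v\rangle=(z,v)_V=(\nabla z,\nabla v)+(z,v)$, so that $\clA=A+a+b\cdot\nabla$. Further,
\[
\clV=L^2((0,T);V),\qquad \clY=\clV\cap L^\infty((0,T);L^2),\qquad
\clW=\{v\in\clV\mid\dot v\in L^2((0,T);V')\}.
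\]
Recall that $\clW\hookrightarrow C([0,T];L^2)$. Inequalities between functions hold almost everywhere. Constants $C$ may depend on $\Omega,T,a,b,\clK$ and on the exponents, but never on $k$.

\section{Existence and stabilization for arbitrary obstacles}\label{S:MY}

\subsection{Assumptions on the data}\label{S:assum}

\begin{assumption}\label{A:data}
The domain $\Omega$ is bounded and Lipschitz, $a$ and $b$ are bounded and measurable on $\Omega\times(0,+\infty)$, and $f,\psi\in L^2(\Omega_T)$ for every $T>0$.
\end{assumption}

\begin{assumption}\label{A:test}
For every $T>0$, the set of test functions $\bfC^\psi_T\coloneqq\{v\in\clW\mid v\le\psi\}$ is nonempty.
\end{assumption}

\begin{assumption}\label{A:K}
The operator $\clK$ is linear and bounded in $L^2$, and $\langle\clA z-\clK z,z\rangle\ge\mu|z|^2$ for all $z\in V$ and almost all $t>0$.
\end{assumption}

Assumption~\ref{A:data} is in force throughout. Assumption~\ref{A:test} holds if $\psi\ge0$. In the Neumann case it holds whenever $\psi$ is bounded from below, which covers the discontinuous obstacle simulated in~\cite[Sect.~6]{KRR}. The inequality in Assumption~\ref{A:K} is the one established in~\cite[Sect.~3.3]{KRR} for the oblique projection feedback in rectangular domains, when the gain and the number of actuators are large enough.

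Let $z_\circ\in L^2$ and $g\in L^2(\Omega_T)$. We call $z\in\clY$ a \emph{weak solution} on $(0,T)$ with data $(z_\circ,g)$ if $z\le\psi$ and, for every $v\in\bfC^\psi_T$ and almost every $t\in(0,T)$,
\begin{equation}\label{weak}
\tfrac12|v(t)-z(t)|^2\le\tfrac12|v(0)-z_\circ|^2+\int_0^t\langle\dot v+\clA z-g,v-z\rangle .
\end{equation}
Weak solutions of~\eqref{sys-y} and~\eqref{sys-w} are weak solutions on every interval $(0,T)$, with data $(y_\circ,f)$ and $(w_\circ,f+\clK(w-y))$, respectively.

We shall often use the inequality $\langle\clA z,z\rangle\ge\frac12|z|_V^2-C|z|^2$. We also use the comparison principle for $\dot z+\clA z+N(x,t,z)=g$ with $N$ nondecreasing in $z$, which follows by testing with the positive part of a difference.

\subsection{Convergence of the Moreau--Yosida approximations}

\begin{theorem}\label{T:MY}
Let Assumption~\ref{A:test} hold, let $y_\circ,w_\circ\in L^2$, and let $\clK\colon L^2\to L^2$ be Lipschitz. Then the solutions of~\eqref{MY} converge in $L^2$ at every time $t\ge0$. The limits $y$ and $w$ are weak solutions of~\eqref{sys-y} and~\eqref{sys-w}, and they satisfy~\eqref{weak} at every time. Under Assumption~\ref{A:K} they satisfy~\eqref{goal}.
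\end{theorem}

We start with a given force. Let $z_k=S_k(z_\circ,g)\in\clW$ solve
\[
\dot z_k+\clA z_k+k(z_k-\psi)^+=g,\qquad z_k(0)=z_\circ .
\]
Since the penalty is monotone, the solution $\tilde z_k$ with data $(\tilde z_\circ,\tilde g)$ satisfies
\begin{equation}\label{Lip}
|z_k(t)-\tilde z_k(t)|^2+\int_0^t|z_k-\tilde z_k|_V^2\le C|z_\circ-\tilde z_\circ|^2+C\int_0^t|g-\tilde g|^2,\qquad t\in[0,T].
\end{equation}

\begin{lemma}[cf.~\cite{MP}]\label{L:MP}
Let Assumption~\ref{A:test} hold. For every $v\in\bfC_T^\psi$,
\begin{equation}\label{apriori}
|z_k|_\clY+k^{1/2}|(z_k-\psi)^+|_T\le C\bigl(|z_\circ|+|g|_T+|v|_\clW\bigr).
\end{equation}
For every $t\in[0,T]$ the sequence $z_k(t)$ decreases and converges in $L^2$. The limit $z=S(z_\circ,g)$ is a weak solution and satisfies~\eqref{weak} for every $t\in[0,T]$.
\end{lemma}

\begin{proof}
We test with $v-z_k$ and use $v\le\psi$ to obtain
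\begin{equation}\label{weak-k}
\tfrac12|v(t)-z_k(t)|^2+k\int_0^t|(z_k-\psi)^+|^2\le\tfrac12|v(0)-z_\circ|^2+\int_0^t\langle\dot v+\clA z_k-g,v-z_k\rangle .
\end{equation}
Gronwall's lemma gives~\eqref{apriori}. By comparison, $z_{k+1}\le z_k$. Hence $z_k$ converges in $L^2$ at every time, strongly in $L^2(\Omega_T)$, and weakly in $\clV$. By~\eqref{apriori} the limit lies below $\psi$. The term $-\int_0^t|z_k|_V^2$ on the right of~\eqref{weak-k} is weakly upper semicontinuous, and the other terms on the right converge. This gives~\eqref{weak}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:MY}]
Lemma~\ref{L:MP} covers $y=S(y_\circ,f)$. Estimate~\eqref{Lip} passes to $S$. Therefore some iterate of the map
\begin{equation}\label{fixed}
w\mapsto S\bigl(w_\circ,f+\clK(w-y)\bigr)
\end{equation}
is a contraction in $L^2(\Omega_T)$, and the map has a unique fixed point $w$. It is a weak solution of~\eqref{sys-w}. Put $g=f+\clK(w-y)$. Comparing $w_k$ with $S_k(w_\circ,g)$ through~\eqref{Lip}, we find
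\[
|w_k(t)-w(t)|^2\le\varepsilon_k(t)+C\int_0^t|w_k-w|^2,\qquad
\varepsilon_k(t)\coloneqq2|S_k(w_\circ,g)(t)-w(t)|^2+C|y_k-y|_T^2 .
\]
The functions $\varepsilon_k$ are uniformly bounded and tend to zero at every time. By Gronwall's lemma and dominated convergence, $w_k(t)\to w(t)$ for every $t$.

Under Assumption~\ref{A:K}, the monotonicity of the penalty gives $\frac{\mathrm d}{\mathrm dt}|w_k-y_k|^2\le-2\mu|w_k-y_k|^2$, as in~\cite{KRR}. We integrate and let $k\to+\infty$ to obtain~\eqref{goal}.
\end{proof}

\section{A capacity estimate for rough obstacles}\label{S:cap}
For $\phi\in L^2(\Omega_T)$ we define
\[
\cn\phi\coloneqq\inf\bigl\{|h|_\clW\bigm| h\in\clW,\ -h\le\phi\le h\bigr\}\in[0,+\infty].
\]
This quantity is subadditive, is monotone in the pointwise absolute value of $\phi$, and dominates a multiple of the norm of $L^\infty((0,T);L^2)$. Let $\clQ$ be the space of those $\phi$ for which $\cn{\phi-u_n}\to0$ for some sequence $u_n\in\clW$. Then $\clQ\subset C([0,T];L^2)$.

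\begin{theorem}\label{T:cap}
Let $V=H^1$ and let~\eqref{R} hold. Then $\clX^{\theta,s}\subset\clQ$, and $\cn\phi\le C|\phi|_{\clX^{\theta,s}}$ for all $\phi\in\clX^{\theta,s}$.
\end{theorem}

We argue by duality, in four lemmas. The first three hold for both boundary conditions.

\subsection{Potentials and their energy}

\begin{lemma}[cf.~\cite{Pierre83}]\label{L:Pierre}
Let $0\le e\in\clW$ with $0\le\dot e+\clA e\in L^2(\Omega_T)$. Then $\cn e\le C|e|_\clY$. The same holds with $A$ in place of $\clA$.
\end{lemma}

\begin{proof}
Let $h$ solve the backward problem $-\dot h+Ah=Ae+\clA e$, $h(T)=e(T)$. Then $|h|_\clW\le C|e|_\clY$. Moreover $(-\partial_t+A)(h-e)=\dot e+\clA e\ge0$, so $h\ge e$.
\end{proof}

In the rest of this section $\xi$ denotes a nonnegative function in $L^2(\Omega_T)$, extended by zero, and $\xi(P)=\int_P\xi$. Let $e\ge0$ solve $\dot e+Ae=\xi$, $e(0)=0$, and define the energy
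\[
\clE(\xi)\coloneqq(\xi,e)_T .
\]
It is nondecreasing in $\xi$. Testing with $e$ gives $|e|_\clY^2\le C\clE(\xi)$. An integration by parts in time then gives
\begin{equation}\label{xiW}
|(\xi,u)_T|\le C\clE(\xi)^{1/2}|u|_\clW,\qquad u\in\clW .
\end{equation}

\begin{lemma}\label{L:dual}
Let $\phi\in L^2(\Omega_T)$ satisfy $|(\xi,\phi)_T|\le N\clE(\xi)^{1/2}$ for all $\xi\ge0$. Then $\cn\phi\le CN$. In particular, $\cn u\le C|u|_\clW$ for $u\in\clW$, and $\phi\in\clQ$ implies $\phi^+\in\clQ$.
\end{lemma}

\begin{proof}
Let $\Phi=\max\{\phi,-\phi\}$. Applying the hypothesis to $\xi1_{\{\phi>0\}}$ and $\xi1_{\{\phi<0\}}$, we get $(\xi,\Phi)_T\le2N\clE(\xi)^{1/2}$. Solve $\dot e_k+Ae_k=\xi_k\coloneqq k(\Phi-e_k)^+$ with $e_k(0)=0$. Then
\[
\clE(\xi_k)+k|(\Phi-e_k)^+|_T^2=(\xi_k,\Phi)_T\le2N\clE(\xi_k)^{1/2}.
\]
Hence $|e_k|_\clY\le CN$ and $|(\Phi-e_k)^+|_T\to0$. Lemma~\ref{L:Pierre} provides $h_k\ge e_k$ with $|h_k|_\clW\le CN$, and any weak limit point $h$ satisfies $h\ge\Phi$.

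The second claim follows from~\eqref{xiW}. It implies that every $\phi\in\clQ$ is a limit, for $\cn\cdot$, of functions $u_n\in C^1([0,T];V)$, since these are dense in $\clW$. Then $u_n^+\in\clW$ and $\cn{\phi^+-u_n^+}\le\cn{\phi-u_n}$.
\end{proof}

The next estimate complements~\eqref{xiW}. It relies on the sign of $\xi$.

\begin{lemma}\label{L:interp}
Let $\phi\in\clV$ with $\dot\phi\in L^2(\Omega_T)$. For all $\kappa\ge1$ and $\xi\ge0$,
\[
|(\xi,\phi)_T|\le C\clE(\xi)^{1/2}\bigl(|\phi|_\clV+\kappa^{1/2}|\phi|_T+\kappa^{-1/2}|\dot\phi|_T\bigr),
\]
with $C$ independent of $\kappa$.
\end{lemma}

\begin{proof}
Let $\dot q+Aq+\kappa q=\xi$ with $q(0)=0$. By comparison, $0\le q\le e$. Therefore
\[
\tfrac12|q(T)|^2+|q|_\clV^2+\kappa|q|_T^2=(\xi,q)_T\le\clE(\xi).
\]
It remains to use the identity
\[
(\xi,\phi)_T=(q(T),\phi(T))-(q,\dot\phi)_T+(q,\phi)_\clV+\kappa(q,\phi)_T
\]
and the bound $|\phi(T)|^2\le T^{-1}|\phi|_T^2+2|\phi|_T|\dot\phi|_T$.
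\end{proof}

Let $\clP(\delta,\tau)$ be the partition of $\bbR^{d+1}$ into the translates of the box $[0,\delta)^d\times[0,\tau)$ by $\delta\mathbb Z^d\times\tau\mathbb Z$.

\begin{lemma}\label{L:box}
Let $V=H^1$ and $\delta,\tau\in(0,1]$. For all $\xi\ge0$,
\[
\sum_{P\in\clP(\delta,\tau)}\xi(P)^2\le C(\delta^d+\delta^{d-2}\tau)\,\clE(\xi).
\]
\end{lemma}

\begin{proof}
Denote the sum by $\Sigma$. Let $\beta_P\ge1_P$ be translates of one rescaled smooth bump, and let $\phi=\sum_P\xi(P)\beta_P$. The supports have bounded overlap, so
\[
|\phi|_T^2+\delta^2|\nabla\phi|_T^2+\tau^2|\dot\phi|_T^2\le C\delta^d\tau\Sigma .
\]
Lemma~\ref{L:interp} with $\kappa=1/\tau$ gives $\Sigma\le(\xi,\phi)_T\le C\bigl(\clE(\xi)(\delta^d+\delta^{d-2}\tau)\Sigma\bigr)^{1/2}$.
\end{proof}

\subsection{Summation over the scales}

\begin{proof}[Proof of Theorem~\ref{T:cap}]
We may assume that $s=s_d(\theta)$ and $|\phi|_{\clX^{\theta,s}}=1$. We apply an extension operator in $x$ and then one in $t$, and regard $\phi$ as a function on $\bbR^{d+1}$ with comparable norm. In particular, smooth functions are dense in $\clX^{\theta,s}$, and they belong to $\clW$. By Lemma~\ref{L:dual} it thus suffices to prove
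\begin{equation}\label{dualgoal}
|(\xi,\phi)_T|\le C\clE(\xi)^{1/2}\qquad\text{for all }\xi\ge0.
\end{equation}

\textbf{The case $d\ge2$.} We consider $\phi$ on $\Omega\times\bbR$, expand it in the eigenfunctions of $A$, with eigenvalues $\alpha\ge1$, and take the Fourier transform in time, with variable $\omega$. Let $\phi_0$ be the part of $\phi$ where $|\omega|\le\alpha$. For $j\ge1$, let $\phi_j$ be the part where $|\omega|>\alpha$ and $2^{j-1}<|\omega|\le2^j$.

In the first region $\omega^2/\alpha\le\alpha$. Hence $|\phi_0|_\clW\le C$, and~\eqref{xiW} applies. For $j\ge1$, Lemma~\ref{L:interp} with $\kappa=2^j$ gives
\[
|(\xi,\phi_j)_T|\le C\clE(\xi)^{1/2}\,2^{j/2}|\phi_j|_{L^2(\Omega\times\bbR)}\le C\clE(\xi)^{1/2}\,2^{j(1/2-\theta)} .
\]
The sum over $j$ converges because $\theta>\frac12$.

\textbf{The case $d=1$.} Put $\gamma=4\theta-1>1$, so that $\gamma s=2\theta$. Let $(\eta,\omega)$ be the Fourier variables dual to $(x,t)$, and let
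\[
R_j=\{|\eta|\le2^{\gamma j},\ |\omega|\le4^j\}\quad(j\ge0),\qquad R_{-1}=\emptyset .
\]
Let $\phi_j$ be the part of $\phi$ with frequencies in $R_j\setminus R_{j-1}$. On that set $1+|\eta|^{2s}+|\omega|^{2\theta}\ge2^{4\theta(j-1)}$. Hence the numbers $c_j\coloneqq2^{2\theta j}|\phi_j|_{L^2(\bbR^2)}$ satisfy $\sum_jc_j^2\le C$.

On a box $P$ with sides $\delta$ and $\tau$, the one-dimensional Sobolev inequality in each variable gives
\[
\sup_Pu^2\le\frac C{\delta\tau}\int_P\bigl(u^2+\delta^2u_x^2+\tau^2u_t^2+\delta^2\tau^2u_{xt}^2\bigr).
\]
We apply this to $\phi_j$ on the boxes of $\clP_j\coloneqq\clP(2^{-\gamma j},4^{-j})$. By Plancherel's theorem,
\[
\sum_{P\in\clP_j}\sup_P\phi_j^2\le C2^{(\gamma+2)j}|\phi_j|^2_{L^2(\bbR^2)}=C2^jc_j^2 .
\]
The Cauchy--Schwarz inequality, first in $P$ and then in $j$, now yields
\begin{equation}\label{wolff}
|(\xi,\phi)_T|^2\le C\sum_{j\ge0}2^j\sum_{P\in\clP_j}\xi(P)^2
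\le C\int_{\Omega_T}\int_{\Omega_T}K(x-x',t-t')\,\xi(x,t)\,\xi(x',t'),
\end{equation}
where
\[
K(x,t)\coloneqq\sum_{j\ge0}2^j\,1_{\{|x|\le2^{-\gamma j},\,|t|\le4^{-j}\}}\le2\min\bigl\{|t|^{-1/2},|x|^{-1/\gamma}\bigr\}.
\]
The kernel $K$ vanishes outside $[-1,1]^2$. We split the last integral in~\eqref{wolff} into two parts.

Consider first the pairs with $|x-x'|^2\le|t-t'|$. By the method of images, the kernel of $\ex^{-tA}$ on the interval $\Omega$ is at least $G(x-x',t)$, where $G(x,t)=\ex^{-t}(4\pi t)^{-1/2}\ex^{-x^2/(4t)}$. For $x^2\le|t|$ we have $K(x,t)\le CG(x,|t|)$. Since $K$ is even, these pairs contribute at most $C\clE(\xi)$.

We group the remaining pairs according to $2^{-i-1}<|x-x'|\le2^{-i}$, $i\ge0$. In the $i$th group $K\le C2^{i/\gamma}$ and $|t-t'|<4^{-i}$. The two points therefore lie in equal or adjacent boxes of $\clP(2^{-i},4^{-i})$. By Lemma~\ref{L:box}, the group contributes at most
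\[
C2^{i/\gamma}\sum_{P\in\clP(2^{-i},4^{-i})}\xi(P)^2\le C2^{i/\gamma-i}\,\clE(\xi).
\]
These bounds are summable because $\gamma>1$. This proves~\eqref{dualgoal}.
\end{proof}

\section{Uniqueness and stabilization of the variational inequality}\label{S:uniq}

\begin{theorem}\label{T:uniq}
Let~\eqref{R} hold and let $\psi\in\clX^{\theta,s}_{\rm loc}$ satisfy Assumption~\ref{A:test}. Let $y_\circ,w_\circ\in L^2$ lie below $\psi(0)$, and let $\clK\colon L^2\to L^2$ be Lipschitz. Then the limits $y$ and $w$ of Theorem~\ref{T:MY} are the only weak solutions of~\eqref{sys-y} and~\eqref{sys-w}, and
\[
y_k\to y\quad\text{and}\quad w_k\to w\qquad\text{in }C([0,T];L^2)\cap\clV\quad\text{for every }T>0.
\]
In particular, under Assumption~\ref{A:K} all weak solutions satisfy~\eqref{goal}.

In the Neumann case Assumption~\ref{A:test} is automatic, and the solution $\tilde y$ for a second obstacle $\tilde\psi\in\clX^{\theta,s}_{\rm loc}$ with $y_\circ\le\tilde\psi(0)$ satisfies
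\begin{equation}\label{Lip-obst}
|y-\tilde y|_{C([0,T];L^2)}\le C|\psi-\tilde\psi|_{\clX^{\theta,s}}.
\end{equation}
\end{theorem}

We first show that the violation of the constraint tends to zero in $\cn\cdot$. For $\sigma\in L^2(\Omega_T)$, let $E_k\sigma\ge0$ be the solution of
\[
\dot e+\clA e=k(\sigma-e)^+,\qquad e(0)=0 .
\]

\begin{lemma}\label{L:Ek}
We have $\cn{E_k\sigma-E_k\tilde\sigma}\le C\cn{\sigma-\tilde\sigma}$. If $\sigma\in\clQ$ and $\sigma(0)=0$, then $\cn{(\sigma-E_k\sigma)^+}\to0$.
\end{lemma}

\begin{proof}
Let $h\in\clW$ with $-h\le\sigma-\tilde\sigma\le h$. The positive part is subadditive, so $E_k\tilde\sigma+E_kh$ is a supersolution of the equation for $E_k\sigma$. By comparison and symmetry, $-E_kh\le E_k\sigma-E_k\tilde\sigma\le E_kh$. The function $-E_kh$ is the Moreau--Yosida approximation for the obstacle $-h$ and zero data. Hence~\eqref{apriori} with $v=-h$ and Lemma~\ref{L:Pierre} give $\cn{E_kh}\le C|h|_\clW$. This proves the first claim.

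Now let $u_n\in\clW$ with $\cn{\sigma-u_n}\to0$. Then $u_n(0)\to0$ in $L^2$, and after subtracting $\ex^{-tA}u_n(0)$ we may assume that $u_n(0)=0$. Since $L^2(\Omega_T)$ is dense in $L^2((0,T);V')$, we may also assume that $\dot u_n+\clA u_n\in L^2(\Omega_T)$. By the first claim, it suffices to treat $\sigma=u\in\clW$ with $u(0)=0$ and $F\coloneqq\dot u+\clA u\in L^2(\Omega_T)$.

The function $r_k=u-E_ku$ solves $\dot r_k+\clA r_k+kr_k^+=F$, $r_k(0)=0$. Testing with $r_k$ shows that it is bounded in $\clV$. Testing with $r_k^+$ gives, for large $k$,
\[
|r_k^+|_T\le Ck^{-1}|F|_T,\qquad|r_k^+|_\clV\le Ck^{-1/2}|F|_T .
\]
Thus $\dot r_k+Ar_k$ is bounded in $L^2(\Omega_T)$, and so is $\dot r_k$, by maximal regularity for the self-adjoint operator $A$. Lemma~\ref{L:interp} with $\kappa=k$ and Lemma~\ref{L:dual} give $\cn{r_k^+}\le Ck^{-1/2}|F|_T$.
\end{proof}

\begin{lemma}\label{L:viol}
Let $\psi$ be as in Theorem~\ref{T:uniq}, let $z_\circ\le\psi(0)$, and let $z_k=S_k(z_\circ,g)$. Then $\cn{(z_k-\psi)^+}\to0$.
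\end{lemma}

\begin{proof}
Let $\bar z\in\clW$ solve $\dot{\bar z}+\clA\bar z=g$, $\bar z(0)=z_\circ$, and put $\sigma=(\bar z-\psi)^+$. Then $\sigma(0)=0$. Since $z_k\le\bar z$, we have $(z_k-\psi)^+=(\sigma-(\bar z-z_k))^+$, and therefore
\begin{equation}\label{zE}
\bar z-z_k=E_k\sigma .
\end{equation}
By Lemma~\ref{L:Ek}, it remains to check that $\sigma\in\clQ$. In the Neumann case this follows from Theorem~\ref{T:cap} and Lemma~\ref{L:dual}.

In the Dirichlet case, let $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$. Multiplication by $\zeta$ maps the Neumann space $\clW$ continuously into the Dirichlet one. Hence $\zeta\psi\in\clQ$ by Theorem~\ref{T:cap}, and $\zeta\sigma=(\zeta\bar z-\zeta\psi)^+\in\clQ$. Take $v\in\bfC^\psi_T$, so that $0\le\sigma\le(\bar z-v)^+$. Given $\varepsilon>0$, choose $\varphi\in C_c^\infty(\Omega\times[0,T])$ with $|\bar z-v-\varphi|_\clW\le\varepsilon$, and let $\zeta=1$ on the support of $\varphi$. Then $0\le(1-\zeta)\sigma\le(\bar z-v-\varphi)^+$. So $\cn{\sigma-\zeta\sigma}\le C\varepsilon$, and $\sigma\in\clQ$.
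\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:uniq}]
\textbf{A given force.} Let $z$ be any weak solution with data $(z_\circ,g)$, where $z_\circ\le\psi(0)$. Put $z_k=S_k(z_\circ,g)$ and $\xi_k=k(z_k-\psi)^+$. By Lemma~\ref{L:viol} there are $h_k\ge(z_k-\psi)^+$ with $h_k\to0$ in $\clW$. Then $v_k\coloneqq z_k-h_k\in\bfC_T^\psi$, and
\[
\dot v_k+\clA z-g=-\clA(v_k-z)-\xi_k-(\dot h_k+\clA h_k).
\]
Where $\xi_k>0$ we have $z\le\psi<z_k$, so $-\xi_k(v_k-z)\le\xi_kh_k$. We insert $v_k$ in~\eqref{weak} and apply Gronwall's lemma to get
\[
|v_k-z|_\clY^2\le C|h_k|_\clW^2+C(\xi_k,h_k)_T .
\]
Since $\xi_k=g-\dot z_k-\clA z_k$, an integration by parts in time gives
\[
(\xi_k,h_k)_T\le C\bigl(|g|_T+|z_k|_\clY\bigr)|h_k|_\clW ,
\]
which tends to zero by~\eqref{apriori}. Hence $z_k\to z$ in $\clY$. In particular, $z=S(z_\circ,g)$ and $z\in C([0,T];L^2)$. This settles~\eqref{sys-y}.

\textbf{The closed loop.} By the first step, every weak solution of~\eqref{sys-w} is a fixed point of~\eqref{fixed}, so it equals $w$. With $g=f+\clK(w-y)$, the first step also gives $S_k(w_\circ,g)\to w$ in $\clY$. By~\eqref{Lip} and the convergence of $y_k$ and $w_k$ in $L^2(\Omega_T)$, we have $w_k-S_k(w_\circ,g)\to0$ in $\clY$.

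\textbf{The Neumann case.} Theorem~\ref{T:cap} gives $h\in\clW$ with $-h\le\psi$, so Assumption~\ref{A:test} holds. By~\eqref{zE} and Lemma~\ref{L:Ek}, $\cn{y_k-\tilde y_k}\le C\cn{\psi-\tilde\psi}$. Theorem~\ref{T:cap} then gives~\eqref{Lip-obst} in the limit.
\end{proof}

\section{Counterexamples below the threshold}\label{S:counter}
In this section $a=0$, $b=0$, and $y_\circ=0$. The domain is arbitrary, and both boundary conditions are allowed. We fix a smooth $1$-periodic force $f=f(t)\not\equiv0$ with $0\le f\le1$ and $f=0$ on $[0,\frac12]$. Let $\bar y$ solve $\dot{\bar y}+A\bar y=f$, $\bar y(0)=0$. Then $0\le\bar y\le1$, $\bar y=0$ on $[0,\frac12]$, and $\bar y(1)\ne0$.

\begin{theorem}\label{T:counter}
Let $\theta,s\ge0$ violate~\eqref{R}. There is $\psi\in\clX^{\theta,s}_{\rm loc}$, with $0\le\psi\le1$ and $\psi=1$ for $t\le1$, which has the following properties.
\par{\rm(i)} The limit of the approximations $y_k$ is $y(t)=\bar y(t-n)$ for $t\in(n,n+1]$, $n=0,1,\dots$. Moreover, $|(y_k-\psi)^+|_{L^\infty(\Omega\times(1,2))}\ge|\bar y(1)|_{L^\infty(\Omega)}$ for every $k$.
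\par{\rm(ii)} Problem~\eqref{sys-y} has a continuum of weak solutions, and none of them belongs to $C([0,2];L^2)$.
\par{\rm(iii)} For every Lipschitz map $\clK\colon L^2\to L^2$ and every $w_\circ\in L^2$ with $w_\circ\le1$, problem~\eqref{sys-w} has a weak solution with
\[
\operatorname*{ess\,lim\,sup}_{t\to+\infty}|w(t)-y(t)|\ge\tfrac12|\bar y(1)|.
\]
If $s<\frac12\min\{d,2\}$, we can take $\psi\in C^\infty([0,+\infty);H^s)$.

Furthermore, for $T=\frac32$ there are obstacles $\psi_N\ge0$, with $1-\psi_N\in C_c^\infty(\Omega_T)$ and $\psi_N\to1$ in $\clX^{\theta,s}$, whose solutions do not converge in $L^2(\Omega_T)$ to the solution for the obstacle $1$.
\end{theorem}

\subsection{Small obstacles with a large effect}

\begin{lemma}\label{L:fence}
Let $\theta,s\ge0$ violate~\eqref{R}. Let $I\subset(0,T)$ be an open interval, let $\Omega'\Subset\Omega$ be open, and let $\varepsilon>0$. There are an interval $J\subset I$ and $\phi\in C_c^\infty(\Omega\times I)$, with $0\le\phi\le1$ and $|\phi|_{\clX^{\theta,s}}\le\varepsilon$, such that
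\begin{equation}\label{fence}
\frac1{|J|}\int_J|v^+|^2_{L^2(\Omega')}\le\int_J|\nabla v|^2
\end{equation}
for all $v\in L^2(J;H^1)$ with $v\le0$ on $\{\phi=1\}$. If $s<\frac12\min\{d,2\}$ and $m\in\mathbb N$, we can also achieve $|\phi|_{C^m([0,T];H^s)}\le\varepsilon$.
\end{lemma}

\begin{proof}
Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\overline{\Omega'}$.

Suppose first that $\theta\le\frac12$. Points have zero $H^{1/2}(\bbR)$-capacity. So there is $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$, with $\chi=1$ on some interval $J$, and with arbitrarily small $H^{1/2}$-norm. For $\phi=\zeta(x)\chi(t)$ the left-hand side of~\eqref{fence} vanishes.

For the other cases let $\nu=\min\{d,2\}$ and $x'=(x_1,\dots,x_\nu)$. Fix $t_*\in I$ and $\beta\in C_c^\infty(-2,2)$ with $0\le\beta\le1$ and $\beta=1$ on $[-1,1]$. For small $\ell,\tau>0$ and $0<\delta\le\ell/4$ put
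\[
\phi(x,t)=\zeta(x)\,\beta\Bigl(\frac{t-t_*}\tau\Bigr)\sum_{i\in\mathbb Z^\nu}\beta\Bigl(\frac{|x'-\ell i|}\delta\Bigr),\qquad J=(t_*-\tau,t_*+\tau).
\]
By interpolation between integer orders,
\begin{equation}\label{norms}
|\phi|^2_{\clX^{\theta,s}}\le C(\delta/\ell)^\nu\bigl(\tau^{1-2\theta}+\tau\delta^{-2s}\bigr),\qquad
|\phi|^2_{C^m([0,T];H^s)}\le C(\delta/\ell)^\nu\tau^{-2m}\delta^{-2s},
\end{equation}
where $C$ does not depend on $\ell,\tau,\delta$.

Let $D\subset\bbR^\nu$ be a cube of side $\ell$, and let $u\in H^1(D)$ vanish on the concentric ball of radius $\delta$. Integration along rays from the center gives $\int_Du^2\le\Lambda\int_D|\nabla u|^2$, with $\Lambda=\ell^2$ if $\nu=1$ and $\Lambda=\ell^2\log(\ell/\delta)$ if $\nu=2$. We apply this to $v^+$ on the cubes centered at the points $\ell i$ that meet $\Omega'$, slice by slice if $d\ge3$. For small $\ell$ these cubes lie in $\{\zeta=1\}$. Thus~\eqref{fence} holds whenever $\tau\ge\Lambda$. It remains to choose $\tau\ge\Lambda$ and $\delta$ so that the norms tend to zero with $\ell$.

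If $s<\nu/2$, take $\delta=\ex^{-1/\ell}$, with $\tau=\ell^2$ for $\nu=1$ and $\tau=\ell$ for $\nu=2$. Both bounds in~\eqref{norms} tend to zero, for every $\theta$ and $m$. This settles the case $d\ge2$ and the last claim.

Finally let $d=1$, $\theta>\frac12$, and $s<s_1(\theta)$. The last condition reads $(4\theta-1)(2s-1)<1$, so we can choose $\gamma>4\theta-1$ with $\gamma(2s-1)<1$. For $\tau=\ell^2$ and $\delta=\ell^\gamma$ we get
\[
|\phi|^2_{\clX^{\theta,s}}\le C\bigl(\ell^{\gamma-(4\theta-1)}+\ell^{1-\gamma(2s-1)}\bigr)\to0.\qedhere
\]
\end{proof}

\subsection{Loss of uniqueness and of stabilization}

\begin{proof}[Proof of Theorem~\ref{T:counter}]
\textbf{The obstacle.} Let the open sets $\Omega'_j\Subset\Omega$ increase to $\Omega$, and let $I_j=(2^{-j-1},2^{-j})$ for $j\ge1$. Take $\phi_j$ and $J_j$ from Lemma~\ref{L:fence}, so small that the norm of $\phi_j$ in $H^\theta(\bbR;L^2)\cap L^2(\bbR;H^s)$ is at most $2^{-j}$. (The estimates in the lemma hold on the whole time axis.) If $s<\frac12\min\{d,2\}$, we require the same bound in $C^j(\bbR;H^s)$. We set
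\[
\psi(x,t)=1-\sum_{n\ge1}\sum_{j\ge1}\phi_j(x,t-n).
\]
The supports are disjoint, so $\psi$ has the stated regularity and bounds. It equals $1$ on every interval $[n-\frac12,n]$, $n\ge1$. Since $\psi\ge0$, Assumption~\ref{A:test} holds.

Let $n\ge1$ and $T>n$, and let $v\in L^2((n,T);H^1)$ satisfy $v\le\psi$. As $\int_{n+J_j}|\nabla v|^2\to0$, inequality~\eqref{fence} provides times
\begin{equation}\label{P}
t_j\downarrow n\qquad\text{with}\qquad|v(t_j)^+|_{L^2(\Omega'_j)}\to0 .
\end{equation}
In particular,
\begin{equation}\label{P0}
v(n)\le0\qquad\text{if, in addition, }v\in C([n,T];L^2).
\end{equation}

\textbf{Proof of (i).} The penalty is nonnegative. Hence every limit $z=S(z_\circ,g)$ satisfies
\begin{equation}\label{Duh}
z(t)\le\ex^{-(t-t')A}z(t')+\int_{t'}^t\ex^{-(t-r)A}g(r)\ed r\qquad\text{for all }t'<t .
\end{equation}
By comparison, $0\le y_k\le1$. On $[n,n+1]$ the function $\bar y(\cdot-n)$ lies below $\psi$, so it solves the penalized equation there. It follows that $y_k=\bar y$ on $[0,1]$ and $y_k\ge\bar y(\cdot-n)$ on $[n,n+1]$.

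Conversely, \eqref{P} and $0\le y\le1$ give $y(t_j)\to0$ in $L^2$. We take $t'=t_j$ in~\eqref{Duh} and obtain $y(t)\le\bar y(t-n)$ for $t>n\ge1$. This identifies $y$.

Let $m_k$ be the $L^\infty$-norm of the violation in (i). Then $y_k-m_k\le\psi$ on $(1,2)$, and~\eqref{P0} gives $\bar y(1)=y_k(1)\le m_k$.

\textbf{Solutions that rebound.} Fix $\varrho\in[0,1]$, a Lipschitz map $\clK$, and $w_\circ$. On $[0,1]$ let $w$ be the fixed point of~\eqref{fixed}. Inductively, on $(n,n+1]$ let $w$ be the fixed point of the same map, with the same target $y$, but with initial time $n$ and initial state
\[
w^{[n]}\coloneqq w(n)-(1+\varrho)\,w(n)^+ .
\]
By Lemma~\ref{L:MP}, inequality~\eqref{weak} holds from $(n,w^{[n]})$ to every $t\in(n,n+1]$.

Let $v\in\bfC_T^\psi$ and $1\le n<T$. Then $v(n)\le0$ by~\eqref{P0}. For real numbers $r\le0<c$ we have $|r+\varrho c|\le|r-c|$, and hence
\[
|v(n)-w^{[n]}|\le|v(n)-w(n)| .
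\]
Adding the inequalities on consecutive intervals, we see that $w$ is a weak solution of~\eqref{sys-w}.

\textbf{Proof of (ii).} For $\clK=0$ and $w_\circ=0$ we obtain weak solutions of~\eqref{sys-y}. On $(1,2]$ they equal $y(t)-\varrho\,\ex^{-(t-1)A}\bar y(1)$, because this function solves the linear equation and lies below $\psi$. They are therefore distinct for distinct $\varrho$.

By Theorem~\ref{T:uniq} for the obstacle $1$, every weak solution equals $\bar y$ on $(0,1)$. If it were continuous, \eqref{P0} would give $\bar y(1)\le0$, which is false.

\textbf{Proof of (iii).} Take $\varrho=1$. Then $w^{[n]}\le0$ and $|w^{[n]}|=|w(n)|$. By~\eqref{Duh}, on $(n,n+1]$ the function $w$ lies below a function that tends to $w^{[n]}$ in $L^2$ as $t\downarrow n$. Since $y=0$ on $(n,n+\frac12]$,
\[
\liminf_{t\downarrow n}|w(t)-y(t)|\ge|w(n)| .
\]
Next choose $t'\in(n-\frac12,n)$ with $w(t')\le1$. By~\eqref{Lip}, on $[t',n]$ the function $w$ is the Moreau--Yosida limit issued from $w(t')$, for the obstacle $1$ and the force $f+\clK(w-y)$. By Theorem~\ref{T:uniq} it is continuous there, so
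\[
\lim_{t\uparrow n}|w(t)-y(t)|=|w(n)-\bar y(1)| .
\]
For every $n\ge1$, the two right-hand sides add up to at least $|\bar y(1)|$. This proves (iii).

\textbf{Smooth obstacles.} On $(0,\frac32)$ let $\psi_{N,M}=1-\sum_{j=N}^M\phi_j(\cdot,\cdot-1)$, and let $y_{N,M}$ be the corresponding solution. These solutions take values in $[0,1]$, satisfy~\eqref{Duh}, and decrease with $M$. They are bounded in $\clY$, by~\eqref{apriori} with $v=0$. For fixed $N$, their limit as $M\to+\infty$ therefore satisfies~\eqref{Duh} and~\eqref{P} with $n=1$. As in the proof of (i), it vanishes on $(1,\frac32)$.

We choose $M(N)$ so that the norm of $y_{N,M(N)}$ in $L^2(\Omega\times(1,\frac32))$ is at most $1/N$, and put $\psi_N=\psi_{N,M(N)}$. Then $\psi_N\to1$ in $\clX^{\theta,s}$. However, the solution for the obstacle $1$ equals $\ex^{-(t-1)A}\bar y(1)\ne0$ on $(1,\frac32)$.
\end{proof}

\begin{remark}
Below the threshold, Assumption~\ref{A:test} cannot be dropped from Theorem~\ref{T:MY}. The obstacle $1-\sum_jj\,\phi_j(x,t-1)$ has the same Sobolev regularity as $\psi$, and no $v\in\clY$ with $T=2$ lies below it. Indeed, \eqref{fence} applied to $v+j-1$ shows that the mean of $|(v+j-1)^+|^2_{L^2(\Omega_j')}$ over $1+J_j$ would tend to zero. This is impossible if $v$ is bounded in $L^2$. So for some obstacles in $C^\infty([0,+\infty);L^2)$ there is no weak solution at all.
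\end{remark}

\section{Obstacles with higher integrability}\label{S:p}
With higher integrability, less than one space derivative suffices in every dimension. For $2<p<+\infty$ and $\theta,s\in(0,1)$ let
\[
\clX_p^{\theta,s}\coloneqq W^{\theta,p}((0,T);L^p(\Omega))\cap L^p((0,T);W^{s,p}(\Omega)).
\]
For $\theta>1/p$ put $s_*=\frac{2\theta}{2p\theta-1}$ if $d=1$, and $s_*=\frac2p$ if $d\ge2$.

\begin{theorem}\label{T:p}
If $\theta>1/p$ and $s>s_*$, the conclusions of Theorems~\ref{T:cap} and~\ref{T:uniq} hold with $\clX_p^{\theta,s}$ in place of $\clX^{\theta,s}$. If $\theta\le1/p$, or if $\theta>1/p$ and $s<s_*$, the counterexamples of Theorem~\ref{T:counter} can be built in $\clX^{\theta,s}_p$.
\end{theorem}

\begin{proof}
Section~\ref{S:uniq} uses~\eqref{R} only through Theorem~\ref{T:cap}, and smooth functions are dense in $\clX_p^{\theta,s}$. For the first claim it thus suffices to prove~\eqref{dualgoal} when $V=H^1$, $\clE(\xi)=1$, and $\phi$ has norm one. We extend $\phi$ to $\bbR^{d+1}$ as before.

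Let $\tau_j=2^{-j}$ and $\delta_j=2^{-\lceil j\theta/s\rceil}$ for $j\ge0$. Let $\Pi_j$ denote averaging over the boxes of the nested partitions $\clP(\delta_j,\tau_j)$, and let $\Pi_{-1}=0$. The estimate for translations in $L^p$ gives $|\phi-\Pi_j\phi|_{L^p}\le C\tau_j^\theta$. Hence $\phi=\sum_j\phi_j$, where $\phi_j=(\Pi_j-\Pi_{j-1})\phi$ takes constant values $c_P$ on the boxes $P\in\clP(\delta_j,\tau_j)$, and
\[
\sum_P|c_P|^p\le C\tau_j^{p\theta-1}\delta_j^{-d}.
\]

By~\eqref{xiW} with $u=1$, we have $\sum_P\xi(P)\le C$. By Lemma~\ref{L:box}, $\sum_P\xi(P)^2\le C\lambda_j$ with $\lambda_j=\delta_j^d+\delta_j^{d-2}\tau_j$. If $d=1$, we may take $\lambda_j=\delta_j+\tau_j^{1/2}$ instead. Indeed, merging boxes until their width is comparable to $\max\{\delta_j,\tau_j^{1/2}\}$ only increases the sum. H\"older's inequality now gives
\[
|(\xi,\phi_j)_T|^p\le\Bigl(\sum_P|c_P|^p\Bigr)\Bigl(\sum_P\xi(P)\Bigr)^{p-2}\sum_P\xi(P)^2\le C\lambda_j\tau_j^{p\theta-1}\delta_j^{-d}.
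\]
The right-hand side is at most $C(\tau_j^{p\theta-1}+\delta_j^{ps-2})$ if $d\ge2$, and at most $C(\tau_j^{p\theta-1}+\tau_j^{p\theta-1/2-\theta/s})$ if $d=1$. All the exponents are positive, so we can sum over $j$.

For the second claim we use the functions of Lemma~\ref{L:fence}. Points have zero $W^{1/p,p}(\bbR)$-capacity, which covers $\theta\le1/p$. Otherwise the first bound in~\eqref{norms} becomes
\[
|\phi|^p_{\clX_p^{\theta,s}}\le C(\delta/\ell)^\nu\bigl(\tau^{1-p\theta}+\tau\delta^{-ps}\bigr).
\]
If $d\ge2$, this tends to zero for $\tau=\ell$ and $\delta=\ex^{-1/\ell}$. If $d=1$, it tends to zero for $\tau=\ell^2$ and $\delta=\ell^\gamma$, where $\gamma>2p\theta-1$ and $\gamma(ps-1)<1$. Such a $\gamma$ exists because $s<s_*$. Properties (i)--(iii) and the sequence $\psi_N$ then follow as in Section~\ref{S:counter}.
\end{proof}

For $p>2$ we do not decide the critical case $s=s_*$.

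\end{document}
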